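# Two-time-scale actor-critic can fail on countable state spaces even though the critic tracks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the on-policy actor-critic algorithm with lookup tables (softmax actor, TD(0) critic, zero initial values) for discounted problems with a countable state space. The simulation uses restarts, so that the driving Markov chain is uniformly ergodic. Fix a discount factor above $2/3$, and non-increasing Robbins–Monro step-sizes whose actor-to-critic ratio decreases to zero, however fast. We construct a problem with two actions and bounded costs on which, with probability one, the critic tracks the value of the current policy in the supremum norm, while the policy oscillates forever between an optimal and a non-optimal action. Tracking does lead to optimality if the state space is finite, if there are two actions and the discount factor is below $1/2$, or if the squared tracking errors, weighted by the actor's step-size, are summable.

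*Keywords:* Stochastic approximation; Two time scales; Actor-critic algorithms; Reinforcement learning

## 0. Introduction

An actor-critic algorithm [2,19] has two parts. The critic estimates the value function of the current policy, and the actor uses the estimate to improve the policy. The classical analysis [6,10,12] lets the actor move on a slower time scale and proceeds in two steps. One first shows that the critic tracks its moving target. One then argues that the actor behaves asymptotically as if the critic were exact. Konda and Tsitsiklis [11] established the first step for finite-dimensional linear iterations driven by slowly varying Markov chains on general state spaces. Later work has provided rates and has relaxed the separation of time scales [7,13,18], again with finitely many parameters.

There are good reasons to expect the second step to hold in any dimension. With an exact critic, the actor is a stochastic gradient method. For lookup tables on finite state spaces, the gradient method reaches a global optimum [1]. Moreover, approximate policy iteration with discount factor $\alpha$ and uniform evaluation error $\epsilon$ is asymptotically within $2\alpha\epsilon/(1-\alpha)^2$ of optimal, whatever the number of states [5, Proposition 6.2].

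We show that the second step can nevertheless fail. We consider the standard lookup-table algorithm on a countable state space, with $\alpha>2/3$. For any monotone two-time-scale step-sizes, we construct a problem on which the critic's error tends to zero uniformly over the states, and yet the actor returns infinitely often to a non-optimal action. This happens with probability one, although every state is visited with positive frequency. Thus, no degree of time-scale separation gives a convergence theorem for this class of problems. Nor does the algorithm admit an error bound like the one for approximate policy iteration.

Earlier examples of non-convergence with lookup tables concern greedy improvement combined with incomplete evaluation. They include the example of Williams and Baird [21] and the recent ones for optimistic policy iteration [8,16]. In those examples the evaluation step is not given a faster time scale. Li et al. [14] showed that the exact softmax gradient method can be exponentially slow, but it still converges. In finite dimensions, the effect of a small or vanishing bias on a gradient method is controlled through the smallness of the set of critical values [3,20]. That argument is unavailable here. Our construction borrows the idea of a recursive counter from lower bounds for policy iteration [15], but our counter drives the cost upward.

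Section 1 describes the algorithm and Section 2 states the results. Section 3 explains the construction, and the remaining sections contain the proofs.

## 1. Motivation

Consider a Markov decision problem with state space $\mathbb S$, transition probabilities $P(s'\mid s,a)$, one-stage costs $g(s,a)$, and discount factor $\alpha\in(0,1)$. For a stationary policy $\pi$, let $P_\pi$ be its transition matrix and $V^\pi$ its expected discounted cost. Let $V^*$ be the optimal cost. Given a distribution $\mu$ on $\mathbb S$, the objective is to minimize $\mu V^\pi=\sum_s\mu(s)V^\pi(s)$.

The algorithm stores tables $V_k(s)$ and $\theta_k(s,a)$, and uses the policy $\pi_k(a\mid s)\propto\exp\theta_k(s,a)$. At time $k$, in state $S_k$, it draws $a_k\sim\pi_k(\cdot\mid S_k)$ and $S_k'\sim P(\cdot\mid S_k,a_k)$. It then updates the entries of $S_k$ only:

$$
\begin{aligned}
\delta_k&=g(S_k,a_k)+\alpha V_k(S_k')-V_k(S_k),\\
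V_{k+1}(S_k)&=V_k(S_k)+\gamma_k\delta_k,\\
\theta_{k+1}(S_k,a)&=\theta_k(S_k,a)-\beta_k\delta_k\big(I\{a=a_k\}-\pi_k(a\mid S_k)\big).
\end{aligned}\tag{1}
$$

With probability $\alpha$ the next state is $S_{k+1}=S_k'$, and otherwise it is drawn from $\mu$. This is the usual restart device for discounted problems [9]. We start with $V_0=0$, $\theta_0=0$, and $S_0\sim\mu$.

Under a fixed policy, $\{S_k\}$ forgets its initial state at rate $\alpha^k$, and its stationary distribution is

$$d_\pi=(1-\alpha)\sum_{n\ge0}\mu(\alpha P_\pi)^n\ \ge\ (1-\alpha)\mu .$$

When $V_k=V^{\pi_k}$, the steady-state mean of the actor's update is $-(1-\alpha)\beta_k$ times the gradient of $\mu V^\pi$ with respect to $\theta$.

The critic in (1) is a linear iteration driven by a slowly varying Markov chain. For finite $\mathbb S$, it is of the type treated in [11]. For infinite $\mathbb S$, the uniform positive definiteness assumed there is lost, because $\inf_s d_\pi(s)=0$. We will see that tracking survives this loss. The question is whether tracking is enough for the actor.

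## 2. Main result

We write $\|\cdot\|$ for the supremum norm on $\mathbb S$.

**Assumption 1.** The set $\mathbb S$ is finite or countable. Each state has finitely many actions, $|g(s,a)|\le1$, and $\mu(s)>0$ for every $s$.

**Assumption 2** (Two time scales). The step-sizes are deterministic and positive, with $\gamma_0\le 1$. The sequences $\{\gamma_k\}$ and $\{\beta_k/\gamma_k\}$ are non-increasing, and

$$\sum_k\beta_k=\infty,\qquad\sum_k\gamma_k^2<\infty,\qquad \beta_k/\gamma_k\to0 .$$

Examples are $\gamma_k=(k+1)^{-\nu}$ and $\beta_k=(k+1)^{-\nu'}$ with $1/2<\nu<\nu'\le1$. The actor may also be slower still, as with $\beta_k$ of order $1/(k\log k)$.

**Theorem 3.** *Let $2/3<\alpha<1$, and let the step-sizes satisfy Assumption 2. There exists a problem satisfying Assumption 1, with at most two actions per state, a unique optimal policy, and a state $o$ with $\mu(o)=1/2$, for which the following hold w.p.1.*

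*(a) $\lim_k\|V_k-V^{\pi_k}\|=0$.*

*(b) The probability that $\pi_k$ assigns to the non-optimal action at $o$ has lower limit $0$ and upper limit $1$.*

*(c) For a constant $c>0$ that depends only on $\alpha$,*

$$\limsup_k\frac1k\sum_{l<k}\big(\mu V^{\pi_l}-\mu V^*\big)\ge c .$$

The problem depends on the step-sizes only through the numbers of copies of certain states. These numbers are very large, and we do not estimate them.

The next result identifies what a counterexample requires. Its proof uses standard tools.

**Theorem 4.** *Under Assumptions 1 and 2, $V_k(s)-V^{\pi_k}(s)\to0$ for every $s$, w.p.1. Moreover, $V^{\pi_k}(s)\to V^*(s)$ for every $s$:*

*(a) w.p.1, if $\mathbb S$ is finite;*

*(b) w.p.1, if $\alpha<1/2$ and each state has at most two actions;*

*(c) almost everywhere on the event $\sum_k\beta_k\|V_k-V^{\pi_k}\|^2<\infty$.*

The proof of (c) also applies when $V_k$ is replaced by $V^{\pi_k}$ in the actor's update. Hence, on the problem of Theorem 3, the same actor reaches the optimum if its critic is exact. We do not know what happens for two-action problems with $1/2\le\alpha\le2/3$.

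## 3. Overview of the proof

At a state with two actions, a suitable increasing function of the log-odds is, up to noise, the running sum of the estimated advantages, weighted by the visits to that state. Over long periods the actor is therefore a switch, which changes its action when this sum changes sign. A switch can keep an action that currently looks worse, provided that the action looked better for long enough before.

Each of our states has a free action and a costly action, whose cost we normalize to one. Suppose that the perceived cost of the free action grows linearly from zero. The state switches when the *average* perceived cost reaches one. At that moment the *current* perceived cost is two, and it stays there because the free action is no longer used.

Now arrange several such states in a row, with the costly action of each leading to the next. They switch one after another, and the margin between one and two keeps the earlier ones switched. The cost of entering the row thus rises from zero, and it ends at more than twice its average. A row can therefore drive a single state in a higher row. When $\alpha>2/3$, the costs in the lower row can be smaller than the cost that they overcome. Repeating the construction gives a tree, which we call the counter. Arbitrarily small disturbances at a large depth make its root switch.

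The disturbances come from the critic itself. A state with a small positive cost is replaced by many copies, so that the critic discovers this cost late and gradually. An equal negative cost is discovered much later and cancels the first. We place such states at infinitely many depths, and each depth produces one failure at the root.

Section 4 proves tracking. Section 5 analyzes a deterministic counter, and Section 6 shows that the algorithm follows it.

## 4. Proof of tracking

Let $\mathscr F_k$ be generated by the history up to the choice of $S_k$, and write $d_k=d_{\pi_k}$. By induction, $\|V_k\|\le1/(1-\alpha)$, so $\delta_k$ is bounded. In one step, the policy changes by $O(\beta_k)$ in total variation, uniformly over the states. Hence $V^{\pi_k}$ also changes by $O(\beta_k)$.

**Lemma 5.** *Let $E\subset\mathbb S$. Let $\phi_k$ be adapted, with $|\phi_k|\le C$ and $|\phi_{k+1}-\phi_k|\le C\gamma_k$. Let $\{w_k\}$ be either $\{\gamma_k\}$ or $\{\beta_k\}$, and put*

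$$\zeta_k=w_k\phi_k\big(I\{S_k\in E\}-d_k(E)\big).$$

*Then $\sum_k\zeta_k$ converges w.p.1, and*

$$\mathbf E\Big[\sup_{n\ge j}\Big|\sum_{k=j}^n\zeta_k\Big|^2\Big]\le C'\sum_{k\ge j}\gamma_k^2,\tag{2}$$

*where $C'$ depends only on $C$, $\alpha$, and the step-sizes.*

**Proof.** We use the Poisson equation, as in [4,11]. The function $h_k=\sum_n(\alpha P_{\pi_k})^nI_E$ is bounded, and $\|h_{k+1}-h_k\|=O(\beta_k)$. Also,

$$I\{S_k\in E\}-d_k(E)=\big(h_k(S_{k+1})-\mathbf E[h_k(S_{k+1})\mid\mathscr F_k]\big)+\big(h_k(S_k)-h_k(S_{k+1})\big).$$

The first term is a bounded martingale difference, to which Doob's inequality applies. For the second, summation by parts gives boundary terms of order $\gamma_j$ and a series with terms $O(w_k-w_{k+1}+\gamma_k^2)$. □

Below, $\zeta_k$ denotes any sequence with these two properties. It may include $\gamma_k$ times a bounded martingale difference.

**Lemma 6.** *If $e_{k+1}=(1-\chi_k)e_k+\chi_k\xi_k+\zeta_k$ with $0\le\chi_k\le1$, then for $k\ge j$,*

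$$|e_k|\le|e_j|\prod_{l=j}^{k-1}(1-\chi_l)+\sup_{l\ge j}|\xi_l|+2\sup_{n\ge j}\Big|\sum_{l=j}^n\zeta_l\Big| .$$

**Proof.** Subtract $\sum_{l=j}^{k-1}\zeta_l$ from both $e_k$ and $\xi_k$. The recursion becomes a convex combination. □

**Lemma 7.** *For every $s$, $V_k(s)-V^{\pi_k}(s)\to0$, w.p.1.*

**Proof.** Let $e_k=V_k-V^{\pi_k}$. We have $\mathbf E[\delta_k\mid\mathscr F_k]=(\alpha P_{\pi_k}e_k-e_k)(S_k)$. Lemma 5 therefore gives

$$e_{k+1}(s)=(1-\gamma_kd_k(s))e_k(s)+\gamma_kd_k(s)\,\alpha(P_{\pi_k}e_k)(s)+\zeta_k+O(\beta_k).\tag{3}$$

Since $d_k(s)\ge(1-\alpha)\mu(s)$, the last term is $o(\gamma_kd_k(s))$. Let $\bar e=\sup_s\limsup_k|e_k(s)|$, which is finite. Lemma 6 and Fatou's lemma, applied to each of the finitely many actions at $s$, give $\bar e\le\alpha\bar e$. □

## 5. The deterministic counter

### 5.1. Constants

All constants in this section depend only on $\alpha$. Let $q=2/3$, and choose $r,\rho<1$ with $q<r<\alpha\rho$. Put

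$$c_i=rq^{i-1},\qquad G_i=c_1+\dots+c_i,\qquad G_0=0 .$$

We have $\lim_iG_i=3r>2$ and $\sum_{i\ge1}2^{-i}G_i=3r/2>1$. Fix $J$ such that $G_{J-1}\ge2$ and $\sum_{i=1}^J2^{-i}(G_i-1)>0$. Since $G_1<1$, there is some $b\in(0,1/2)$ with $\sum_{i=1}^Jb^i(G_i-1)=0$.

Let $b_i=b^i/\sum_{l=1}^Jb^l$ and $B_i=b_1+\dots+b_i$, so that $B_0=0$ and $B_J=1$. Define $G(u)=G_i$ on $[B_{i-1},B_i)$, and $G(u)=G_J$ for $u\ge1$. Since $b<1/2$, we can fix $H$ with

$$1+\frac{q}{1-qb}<H<2 .$$

Define

$$\varphi(v)=\int_0^v(G(u)-1)\,du,\qquad \psi_i(v)=\int_{B_i}^v\big((H-1)c_i+G_i-G(u)\big)\,du,\quad 1\le i<J .$$

The convex function $\varphi$ is negative on $(0,1)$ and positive on $(1,\infty)$. Each $\psi_i$ is concave, with $\psi_i(B_i)=0$. Furthermore $\psi_i(1)>0$, because the inequality $1-B_l\le b(1-B_{l-1})$ gives

$$\int_{B_i}^1(G(u)-G_i)\,du=\sum_{l=i+1}^Jc_l(1-B_{l-1})\le c_i(1-B_i)\frac q{1-qb}.$$

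Fix $K\ge3$ so large that $\Lambda=(K+1)/(K-2)$ satisfies $\Lambda H<2$. For $0<\varepsilon\le1/4$, let $j(\varepsilon)$ be the largest integer $j$ with $(3/b_1)^j\le\varepsilon^{-1/2}$, and put

$$\omega(\varepsilon)=\max\{Kr^{j(\varepsilon)},\,4\Lambda\sqrt\varepsilon\}.$$

This tends to zero with $\varepsilon$. Fix $\sigma\in(0,1/4)$ with $\omega(\sigma)<H-1$. Finally, fix $\varepsilon_0>0$ such that

$$\varepsilon_0<\min\Big\{\frac\sigma2,\frac{b_J}2,\frac{1-\alpha}3\Big\},\qquad \frac{\Lambda H}2+2K\varepsilon_0<1,\qquad\psi_i(1+\varepsilon_0)>0\quad(i<J).\tag{4}$$

Positive numbers $\varepsilon_0\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$ will be chosen in Lemma 9.

### 5.2. Schedules

A *node* is a finite word $s$ over $\{1,\dots,J\}$, and its *depth* $|s|$ is its length. The empty word is the root $o$. The children of $w$ are $w1,\dots,wJ$. For $s=wi$ with $i<J$, let $s^+=w(i+1)$. For every other node, let $s^+=\partial$. Put $\eta_s=\varepsilon_{|s|+1}$.

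Fix $h\ge1$ and consider the nodes of depth at most $h$. Those of depth $h$ are *leaves*. Suppose that we are given $p_s\in[0,1]$ for each node and $y_s\in[0,K]$ for each leaf. Set $x_\partial=0$ and

$$
\begin{gathered}
Q^0_s=\begin{cases}rx_{s1},&|s|<h,\\ y_s,&|s|=h,\end{cases}\qquad Q^1_s=1+qx_{s^+},\\
x_s=(1-p_s)Q_s^0+p_sQ^1_s,\qquad\Delta_s=Q^0_s-Q_s^1 .
\end{gathered}\tag{5}
$$

These will be normalized costs and advantages. Since $K\ge3$, all of $Q^0_s,Q^1_s,x_s$ lie in $[0,K]$. The normalized visit rates are

$$f_o=1,\qquad f_{w1}=\eta_{w1}+\frac{(1-p_w)f_w}{b_1},\qquad f_{w(i+1)}=\eta_{w(i+1)}+\frac{b_i\,p_{wi}f_{wi}}{b_{i+1}} .\tag{6}$$

A *schedule* is a vector $\lambda$ with $|\lambda_s-1|\le\varepsilon_{|s|}$ for every node. It determines clocks, switching times, and a time-varying policy by

$$u_s(t)=\int_0^tf_s(p(t'))\,dt',\qquad u_s(\tau_s)=\lambda_s,\qquad p_s(t)=I\{t\ge\tau_s\}.$$

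This definition is recursive, with parents preceding children and siblings taken in order. Each $u_s$ is strictly increasing and unbounded.

A *profile* is a non-decreasing function $Y:[0,\infty)\to[0,K]$ such that

$$\int_0^1Y(u)\,du=1,\qquad Y(u)\le4\Lambda u\ \text{ for }u\le\tfrac12,\qquad Y(1-2\varepsilon_0)\ge H.\tag{7}$$

Given a schedule and a profile $Y_s$ for each leaf, let $y_s(t)=Y_s(u_s(t))$ for $t<\tau_s$, and $y_s(t)=H$ for $t\ge\tau_s$. Define

$$z_s(t)=\int_0^t\Delta_s\,du_s,\qquad Z_s=z_s(\tau_s\wedge2).$$

We call the schedule *balanced* for these profiles if, for every node,

$$Z_s>0\ \Rightarrow\ \lambda_s=1-\varepsilon_{|s|},\qquad\quad Z_s<0\ \Rightarrow\ \lambda_s=1+\varepsilon_{|s|}.\tag{8}$$

We first show that a node whose clock has barely started has a small cost.

**Lemma 8.** *If $t\le2$ and $\max\{u_s(t),\eta_s\}\le\varepsilon\le1/4$, then $x_s(t)=Q_s^0(t)\le\omega(\varepsilon)$.*

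**Proof.** Consider the path $s,s1,s11,\dots$ By (6), $u_{w1}\le2\varepsilon+u_w/b_1$ along this path. The clock $j$ steps below $s$ is therefore at most $(3/b_1)^j\varepsilon$. For $j\le j(\varepsilon)$ this is at most $\sqrt\varepsilon\le1/2$, so these nodes have not switched. If one of them is a leaf, (5) and (7) give $Q^0_s\le4\Lambda\sqrt\varepsilon$. Otherwise $Q_s^0\le Kr^{j(\varepsilon)}$. □

The next lemma says that, under a balanced schedule, each node switches exactly when its accumulated advantage changes sign.

**Lemma 9.** *The sequence $\{\varepsilon_n\}$ can be chosen so that the following holds for every $h$, all profiles, and every balanced schedule. For every node $s$ and every $t\in(0,2)$, the number $z_s(t)$ has the same sign as $t-\tau_s$.*

**Proof.** When treating a node of depth $n$ and its children, write $\varepsilon=\varepsilon_{n+1}$. The symbols $O(\varepsilon)$ and $o(1)$ refer to $\varepsilon\to0$. They are uniform in $h$, the node, the profiles, the schedule, the later terms of the sequence, and $t\le2$. For each $n$, we will require $\varepsilon_{n+1}$ to be small in terms of $\varepsilon_n$ and the constants above. This defines the sequence.

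*Step 1: the clocks in a row.* Let $w$ have depth $n<h$. Write $v=\min\{u_w,\lambda_w\}$, $\tau_i=\tau_{wi}$, and $\tau_0=0$. By (6), $u_{wi}\le2\varepsilon$ before time $\tau_{i-1}$. Hence the children that switch by time $2$ do so in order. After $\tau_{i-1}$,

$$b_i\,du_{wi}=dv+O(\varepsilon)\,dt.\tag{9}$$

Consequently, $v(\tau_i)=B_i+O(\varepsilon)$ whenever $\tau_i\le2$. On $[\tau_{i-1},\tau_i)$ we have $B_{i-1}-O(\varepsilon)\le v\le B_i+O(\varepsilon)$. Since $\varepsilon_0<b_J/2$, it follows that

$$v(t)\ge1-\varepsilon_0\quad\Rightarrow\quad\tau_{J-1}<t\ \text{ and }\ Q_w^0(t)\ge G_{J-1}>H.\tag{10}$$

Similarly, $v(t)=1+\varepsilon_n$ implies $\tau_J\le t$.

*Step 2: before the switch.* We prove, by induction from the leaves upward, that

$$z_s<0\ \text{ on }(0,\tau_s\wedge2),\qquad z_s(\tau_s)=0\ \text{ if }\tau_s\le2.\tag{11}$$

For $s$ of depth $n$, it suffices to establish three facts for $t\le\tau_s\wedge2$:

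(i) $z_s(t)<0$ if $0<u_s(t)\le1-\varepsilon_n$;

(ii) $\Delta_s(t)>0$ if $u_s(t)\ge1-\varepsilon_n$;

(iii) $z_s(t)>0$ if $u_s(t)=1+\varepsilon_n$.

Indeed, (8) and (i) exclude $Z_s>0$. Then (i) and (ii) give the first part of (11). If $\tau_s\le2$, then (8) and (iii) also exclude $Z_s<0$.

For $t\le\tau_s\wedge 2$, either $s^+=\partial$ or $u_{s^+}\le2\varepsilon$. In both cases $0\le x_{s^+}\le o(1)$, by Lemma 8. Fact (ii) follows from this, together with (7) for a leaf and (10) for any other node.

Suppose that $s$ is a leaf. The convex function $u\mapsto\int_0^u(Y_s-1)$ is negative on $(0,1)$, and is at least $(H-1)\varepsilon_n$ at $1+\varepsilon_n$. This gives (i) and (iii).

Now let $s=w$ have children that satisfy (11), and put $R_i=c_ix_{wi}$ and $R_{J+1}=0$. For $t\in[\tau_{l-1},\tau_l)$ and $i\le l$, Eq. (5) gives

$$R_i=G_l-G_{i-1}+c_l\Delta_{wl}+R_{l+1}.$$

Here $R_{l+1}=o(1)$, by Lemma 8. For $t\ge\tau_J$, we simply have $R_i=G_J-G_{i-1}$. By (9), for $t\ge\tau_{l-1}$,

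$$\int_{\tau_{l-1}}^{t\wedge\tau_l}\Delta_{wl}\,dv=b_l\,z_{wl}(t\wedge\tau_l)+O(\varepsilon).$$

By (11), the first term on the right is non-positive, and it vanishes if $t\ge\tau_l$. Summing over $l$ and using Step 1, we obtain, for $t\ge\tau_{i-1}$,

$$\int_{\tau_{i-1}}^tR_i\,dv\le\int_{B_{i-1}}^{v(t)}(G(u)-G_{i-1})\,du+o(1).\tag{12}$$

If $t\ge\tau_J$, equality holds up to $o(1)$.

Since $Q^0_w=R_1$, it follows that $z_w(t)\le\varphi(u_w(t))+o(1)$ for $t\le\tau_w$. Equality holds up to $o(1)$ when $u_w(t)=1+\varepsilon_n$. This proves (iii), and it proves (i) when $u_w\ge\sigma$. While $u_w\le\sigma$, Lemma 8 gives $\Delta_w\le\omega(\sigma)-1<0$. The induction is complete.

*Step 3: after the switch.* For $t\ge\tau_s$, we have $Q^0_s\ge H$, by definition for a leaf and by (10) otherwise. If $s^+=\partial$, then $\Delta_s\ge H-1>0$, and we are done.

Otherwise $s=wi$ with $i<J$, and we use the notation of Step 1 for $w$. While $u_{s^+}\le\sigma$, Lemma 8 gives $\Delta_s\ge H-1-\omega(\sigma)>0$. Once $u_{s^+}(t)>\sigma$, Step 1 gives

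$$B_i+\tfrac12b_{i+1}\sigma\le v(t)\le1+\varepsilon_0 .$$

On this interval, $\psi_i$ is bounded below by a positive constant, by concavity and (4). Using (9), (11), and (12), we conclude that

$$b_ic_i\,z_s(t)\ge\int_{\tau_i}^t\big((H-1)c_i-R_{i+1}\big)\,dv-O(\varepsilon)\ge\psi_i(v(t))-o(1)>0 .\qquad\square$$

## 6. Proof of Theorem 3

### 6.1. The decision problem

Fix an integer $L$ with $(r/(\alpha\rho))^L<\alpha$. Call a node *special* if its depth is a positive multiple of $L$. Let $\ell_s=\alpha^2\rho$ for special nodes, and $\ell_s=\alpha\rho$ for the others. Put $\rho'=\alpha(1-\rho)/2$. Starting from $M_o=1/2$ and some $g_o>0$, define

$$g_{wi}=\frac{g_wc_i}{\ell_w\alpha^{i-1}},\qquad M_{wi}=M_w\ell_w\alpha^{i-1}b_i,\qquad\kappa_s=\frac{Kg_s}{\rho'}.$$

Since $q<\alpha$, we have $g_{wi}\le g_wr/\ell_w$. By the choice of $L$, $\max_{|s|=n}g_s\to0$. Choose $g_o$, depending only on $\alpha$, so that all $g_s$ and $\kappa_s$ are at most one.

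The states are the nodes of all depths, a cost-free absorbing state $\partial$, and three finite *groups* $W_s,E_s^+,E_s^-$ for each special node $s$. A transition into a group selects one of its members uniformly. Nodes have two actions, and all other states have one.

- Action 1 at a node $s$ costs $g_s$ and leads to $s^+$.
- Action 0 is free. At a non-special node $s$, it leads to $s1$ with probability $\rho$, and to $\partial$ otherwise.
- At a special node $s$, action 0 leads to $W_s$ with probability $\rho$, and to each of $E^+_s$ and $E_s^-$ with probability $(1-\rho)/2$.
- States in $W_s$ are cost-free and lead to $s1$. States in $E^\pm_s$ cost $\pm\kappa_s$ and lead to $\partial$.

The costs of $E^+_s$ and $E^-_s$ cancel in expectation. Hence $V^*=0$ at the nodes, and action 0 is the only optimal action. In particular,

$$\mu V^\pi-\mu V^*\ge\mu(o)\,g_o\,\pi(1\mid o).\tag{13}$$

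Let $\mu(o)=1/2$, and let $\mu(s)=\eta_sM_s$ at the other nodes, with one exception. If $w$ is special, we put

$$\mu(w1)=\tfrac12\eta_{w1}M_{w1},\qquad\mu(W_w)=\frac{\eta_{w1}M_{w1}}{2\alpha},\qquad\mu(E_w^\pm)=\frac{\rho'\eta_wM_w}K .$$

The mass of each group is spread uniformly. Since $\sum_{|s|=n}M_s\le\alpha^n/2$, the total mass assigned outside $o$ is at most $3\varepsilon_0\sum_{s\ne o}M_s<1/2$. The remainder goes to $\partial$. Thus, Assumption 1 holds.

Let $p_s=\pi(1\mid s)$. The equation $d_\pi=(1-\alpha)\mu+\alpha d_\pi P_\pi$ and Eq. (6) give, whatever the sizes of the groups,

$$d_\pi(s)=(1-\alpha)M_sf_s(p),\qquad d_\pi(E^+_s)=(1-\alpha)\rho'M_s\Big((1-p_s)f_s(p)+\frac{\eta_s}K\Big).\tag{14}$$

Part (a) of the theorem also holds for any sizes. By induction on $k$, $|V_k(s)|$ is at most $1/(1-\alpha)$ times the supremum of the absolute costs reachable from $s$ under $P$. The same bound holds for $|V^\pi(s)|$. It is arbitrarily small outside a finite set of states, and on that finite set Lemma 7 applies.

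### 6.2. A truncated problem

Let $h$ be a positive multiple of $L$, and suppose that the sizes of the groups at smaller depths have been fixed. Define a finite problem $\mathscr M_h$ by keeping the nodes of depth at most $h$, the groups at depths less than $h$, and the groups $E_s^+$ of the leaves. All other states are merged into $\partial$. The only remaining parameters are the sizes $N_s=|E^+_s|$ at the leaves.

For $T>0$, put $t_k=(1-\alpha)T^{-1}\sum_{l<k}\beta_l$. Let $\Gamma$ be the piecewise linear function with $\Gamma(t_k)=\sum_{l<k}\gamma_l$. It converts the actor's time into the critic's time. By Assumption 2, it is convex.

Let $F(\vartheta)=\vartheta+\sinh\vartheta$ and $\vartheta_k(s)=\theta_k(s,1)-\theta_k(s,0)$. For $t\in[t_k,t_{k+1})$, define

$$\hat p_s(t)=\pi_k(1\mid s),\qquad\hat z_s(t)=\frac{F(\vartheta_k(s))}{Tg_sM_s},\qquad\hat y_s(t)=\frac K{\kappa_sN_s}\sum_{s'\in E^+_s}V_k(s').$$

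The last definition applies to leaves, and $0\le\hat y_s\le K$. Finally, let $\tilde N_s=N_s/((1-\alpha)\rho'M_s)$.

**Lemma 10.** *Run the algorithm on $\mathscr M_h$, and let $T$ and all the $N_s$ tend to infinity. Then*

$$\hat z_s(t)=\int_0^tf_s(\hat p)\,\Delta_s(\hat p,\hat y)\,dt'+o(1),\tag{15}$$

$$\hat y_s(t)=K-K\exp\Big(-\frac1{\tilde N_s}\int_0^t\Big((1-\hat p_s)f_s(\hat p)+\frac{\eta_s}K\Big)d\Gamma\Big)+o(1),\tag{16}$$

*where the errors tend to zero in probability, uniformly over $t\le2$.*

**Proof.** Constants in this proof do not depend on $T$ or on the $N_s$.

*The leaf groups.* Let $A_k$ be the average of $V_k$ over $E=E^+_s$. The update at a state of $E$ is deterministic, so the restriction of $V_k$ to $E$ is $\mathscr F_{k-1}$-measurable. Since $E$ is entered uniformly, $I\{S_k\in E\}(V_k(S_k)-A_k)$ is a martingale difference. Lemma 5 gives

$$A_{k+1}=A_k+\frac{\gamma_kd_k(E)}{N_s}(\kappa_s-A_k)+\frac{\zeta_k}{N_s}.$$

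By Lemma 6 and (2), deleting the last term changes the solution by $o(1)$, uniformly in $k$. The remaining recursion has a product-form solution. Using $\sum_k\gamma_k^2<\infty$ and (14), we obtain (16).

*The other entries of the critic.* Let $\bar V_k$ agree with $V_k$ on the leaf groups and satisfy the Bellman equation of $\pi_k$ elsewhere. At a node, $\bar V_k(s)=g_sx_s(\hat p,\hat y)$. The corresponding costs of the two actions are $g_sQ^0_s$ and $g_sQ^1_s$.

Outside the leaf groups, $\bar V_k$ changes by $O(\beta_k+\gamma_k/\min_sN_s)$ in one step. Hence $e_k=V_k-\bar V_k$ satisfies (3), with this quantity in place of $O(\beta_k)$. The error $e_k$ vanishes on $\partial$ and on the leaf groups. The remaining states form a fixed finite set, on which $d_k$ is bounded below and $P$ has no cycles. Apply Lemma 6 and (2) to these states, treating successors first. It follows that $\sup_{k\ge j}\|e_k\|\to0$ in probability, as $j$ and the $N_s$ tend to infinity.

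*The actor.* Fix a node $s$, and write $\vartheta_k=\vartheta_k(s)$ and $p=\pi_k(1\mid s)$. Then

$$\vartheta_{k+1}-\vartheta_k=-2\beta_k\delta_k(a_k-p)I\{S_k=s\},\qquad F'(\vartheta_k)=\frac1{2p(1-p)}.$$

The increment has conditional second moment $O(\beta_k^2/F'(\vartheta_k))$. Its conditional mean is $\beta_kI\{S_k=s\}D_k/F'(\vartheta_k)$. Here $D_k$ is the cost of action 0 minus that of action 1, computed from $V_k$, so that

$$D_k=g_s\Delta_s(\hat p,\hat y)+O(\|e_k\|).$$

We have $|F''|,|F'''|\le F'$, and the increments are bounded. Taylor's formula for $F'$ therefore gives $\mathbf E F'(\vartheta_k)=O(1+\sum_{l<k}\beta_l)$, which is $O(T)$ for $t_k\le2$.

Now apply Taylor's formula to $F$. The remainders have total expected absolute value $O(\sum_k\beta_k^2)$. The martingale part has variance $O(\sum_{t_k\le2}\beta_k^2\,\mathbf EF'(\vartheta_k))=O(T)$. Both are negligible after division by $T$.

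What remains is $\sum_k\beta_kI\{S_k=s\}D_k$. By Lemma 5, we may replace the indicator by $d_k(s)$. The estimate for $e_k$ and Eq. (14) then give (15). □

We next choose the sizes so that the critic generates the profiles of a balanced schedule.

**Lemma 11.** *For every $T$, there exist a schedule and positive real numbers $\tilde N_s$ such that the functions $Y_s$ defined at the leaves by*

$$Y_s(u_s(t))=K-K\exp\Big(-\frac1{\tilde N_s}\int_0^t\Big(u_s'+\frac{\eta_s}K\Big)d\Gamma\Big),\qquad t\ge0,\tag{17}$$

*are profiles for which the schedule is balanced. Furthermore, $\tilde N_s\to\infty$ as $T\to\infty$.*

**Proof.** For any schedule, there is a unique $\tilde N_s$ for which $\int_0^1Y_s=1$. We check the other conditions in (7).

Write $Y_s=K(1-e^{-\chi})$. Because $\Gamma$ is convex, $\int_0^tu_s'\,d\Gamma$ is a convex function of $u_s(t)$, and it vanishes at zero. Since $u_s'\ge\eta_s$, we get

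$$\chi(u)\le(1+1/K)\,(u/\bar u)\,\chi(\bar u),\qquad u\le\bar u .$$

If $Y_s(\bar u)\le2$, then $K\chi(\bar u)\le Y_s(\bar u)/(1-2/K)$. Therefore,

$$Y_s(u)\le\Lambda\,(u/\bar u)\,Y_s(\bar u),\qquad u\le\bar u.\tag{18}$$

Monotonicity gives $Y_s(1/2)\le2$, so (18) yields the second condition in (7). If $Y_s(1-2\varepsilon_0)<H$, then (18) gives $\int_0^1Y_s\le\Lambda H/2+2K\varepsilon_0<1$, which is a contradiction. Thus, $Y_s$ is a profile.

The slope of $\Gamma$ is at least $T\gamma_0/\beta_0$. Together with $Y_s(1/2)\le2$, this shows that $\tilde N_s$ is at least a constant multiple of $T$.

For fixed $T$, the switching times, the clocks, the numbers $\tilde N_s$, and hence the vector $Z$, are continuous in $\lambda$. Let $\Pi$ be the projection onto the box of schedules. By Brouwer's theorem, the map $\lambda\mapsto\Pi(\lambda-Z(\lambda))$ has a fixed point. A fixed point satisfies (8). □

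For each $T$, take the numbers $\tilde N_s$ of Lemma 11 and round the corresponding $N_s$ up to integers. Since they tend to infinity, rounding only affects the error term in (16).

**Lemma 12.** *With these sizes, as $T\to\infty$,*

$$\sup_{1/3\le t\le2/3}\hat p_o(t)\to0,\qquad\inf_{4/3\le t\le5/3}\hat p_o(t)\to1,\qquad\text{in probability.}$$

**Proof.** By Lemma 10, it suffices to consider any sequence $T\to\infty$ and any sample paths on which the errors in (15) and (16) tend to zero, and to prove the conclusion along a subsequence.

Denote the objects of Lemma 11 by $\lambda^T$, $u^T_s$, and $Y^T_s$. By compactness and the theorems of Helly and Arzelà–Ascoli, we may assume that $\lambda^T\to\lambda$, that $Y_s^T\to Y_s$ pointwise, and that $\hat z_s$ converges uniformly to a continuous function $\tilde z_s$. Conditions (7) and (8) pass to the limit by bounded convergence. Lemma 9 therefore applies to $\lambda$ and the $Y_s$. We use $u_s,\tau_s,p_s,z_s$ for the objects that they determine.

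By the definition of $\hat z_s$, we have $\hat p_s\to1$ locally uniformly where $\tilde z_s>0$, and $\hat p_s\to0$ locally uniformly where $\tilde z_s<0$. Also $|\tau_o-1|\le\varepsilon_0<1/8$. It is thus enough to show that $\tilde z_s(t)$ has the sign of $t-\tau_s$, for all $s$ and all $t\in(0,2)$.

Let $t^*\in[0,2]$ be maximal such that this holds on $(0,t^*)$, and suppose that $t^*<2$. Then $\hat p\to p$ almost everywhere on $(0,t^*)$.

We first compare (16) with (17). If two functions $\phi,\tilde\phi$ are bounded below by $m>0$, and $D=\int_0^t|\phi-\tilde\phi|\,dt'$, the convexity of $\Gamma$ gives

$$\int_0^t\tilde\phi\,d\Gamma\le\int_0^t\phi\,d\Gamma+D\,\Gamma'(t+)\le\int_0^{t+D/m}\phi\,d\Gamma .$$

Apply this in both directions to the integrands in (16) and (17), with $m=\eta_s/K$. For a leaf $s$ and $t<\tau_s\wedge2$, we obtain

$$Y^T_s\big(u^T_s((t-\varrho)^+)\big)-o(1)\le\hat y_s(t)\le Y_s^T\big(u_s^T(t+\varrho)\big)+o(1),\tag{19}$$

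where $\varrho=C(t-t^*)^++o(1)$ and $C$ does not depend on $T$.

It follows that $\hat y_s\to Y_s(u_s)$ almost everywhere on $(0,t^*\wedge\tau_s)$. The function $\hat y_s$ is non-decreasing, and $\lambda_s>1-2\varepsilon_0$. Hence, if $\tau_s\le t^*$, then $\hat y_s\ge H-o(1)$ from time $\tau_s$ onward.

Passing to the limit in (15), we find that $\tilde z_s=z_s$ on $[0,t^*]$. The only exception is a leaf after its switching time, where $\tilde z_s\ge z_s$. By Lemma 9, all signs are correct at $t^*$ if $t^*>0$. We show that in every case they are correct on an interval to the right of $t^*$.

Suppose that $t^*=0$. By (19) and (7), $\hat y_s\le1/2+o(1)$ on a short initial interval. On that interval, $Q_s^0\le1/2+o(1)$ implies $\tilde z_s<0$, by (15). This in turn implies $x_s\le1/2+o(1)$ for $t>0$. Induction from the leaves upward shows that all the $\tilde z_s$ are negative there.

Suppose that $t^*>0$. Nodes with $\tau_s\ne t^*$ keep their signs near $t^*$, by continuity. Consider a node with $\tau_s=t^*$. Just after $t^*$, we have $Q^0_s(\hat p,\hat y)\ge H-o(1)$. For a leaf this was shown above. For any other node it holds because, by (10), its first $J-1$ children switched strictly earlier.

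If $s^+\ne\partial$, then $u_{s^+}(t^*)\le2\eta_s<\sigma$. Consider the path from $s^+$ used in the proof of Lemma 8, with $\varepsilon=\sigma$. Its nodes switch strictly after $t^*$, so $\hat p\to0$ at these nodes near $t^*$. If the path reaches a leaf, (19) gives the same bound on $\hat y$ as in that proof, up to $o(1)$. Hence $x_{s^+}(\hat p,\hat y)\le\omega(\sigma)+o(1)$.

In either case, $\Delta_s(\hat p,\hat y)\ge H-1-\omega(\sigma)-o(1)$ just after $t^*$. By (15), $\tilde z_s$ becomes positive. This contradicts the maximality of $t^*$. □

### 6.3. Completion of the proof

We choose the sizes at the depths $h=jL$, for $j=1,2,\dots$ in turn. Given the sizes at smaller depths, Lemma 12 provides some $T_j\ge j$ and sizes for the groups $E^+_s$ at depth $h$ with the following property. In $\mathscr M_h$, with probability at least $1-2^{-j}$,

$$\hat p_o\le1/j\ \text{ on }[\tfrac13,\tfrac23],\qquad\hat p_o\ge1-1/j\ \text{ on }[\tfrac43,\tfrac53].\tag{20}$$

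Let $k_j$ be the first $k$ with $t_k>2$, for $T=T_j$. Give each of the groups $W_s$ and $E_s^-$ at depth $h$ at least $2^jk_j^2$ members. This completes the definition of the problem.

We now compare the algorithm on the full problem with the algorithm on $\mathscr M_h$. The states that were merged into $\partial$ do not lead back to the others, except through restarts. They can affect the entries of the other states only through $V_k(S_k')$, when $S'_k$ belongs to a group $W_s$ or $E^-_s$ at depth $h$. This entry is zero, as is $V_k(\partial)$, unless the selected member has been visited before.

The probability that a previously visited member is selected in the first $k_j$ steps is at most $2^{-j}$. The two runs can be coupled to agree outside this event. Hence (20) holds in the full problem with probability at least $1-2^{1-j}$. By the Borel–Cantelli lemma, it holds for all large $j$, w.p.1. This proves (b).

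The increments $t_{k+1}-t_k$ are non-increasing. Among the indices with $t_k\le5/3$, those with $t_k\ge4/3$ therefore form a fraction of at least $1/5-o(1)$. Together with (13) and (20), this proves (c), with $c=g_o/10$. □

## 7. Proof of Theorem 4

The first assertion is Lemma 7. Let

$$Q^V(s,a)=g(s,a)+\alpha\sum_{s'}P(s'\mid s,a)V(s').$$

Let $A_k(s,a)$ and $\hat A_k(s,a)$ be obtained from $Q^{V^{\pi_k}}$ and $Q^{V_k}$, respectively, by subtracting their averages under $\pi_k(\cdot\mid s)$. By Lemma 7 and bounded convergence, $\hat A_k-A_k\to0$ pointwise. Also,

$$\mathbf E[\theta_{k+1}(s,a)-\theta_k(s,a)\mid\mathscr F_k]=-\beta_kI\{S_k=s\}\pi_k(a\mid s)\hat A_k(s,a).\tag{21}$$

By Lemma 5, $\sum_k\beta_kI\{S_k=s\}=\infty$ for every $s$, w.p.1.

We will use the Robbins–Siegmund theorem [17]. Suppose that non-negative adapted sequences satisfy

$$\mathbf E[X_{k+1}\mid\mathscr F_k]\le(1+\chi_k)X_k+\xi_k-\xi_k' .$$

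Then, almost everywhere on the event $\sum_k(\chi_k+\xi_k)<\infty$, the sequence $X_k$ has a finite limit and $\sum_k\xi'_k<\infty$.

**Lemma 13.** *Almost everywhere on the event that $V^{\pi_k}$ converges pointwise, its limit is $V^*$.*

**Proof.** The limit $V$ satisfies $V(s)\ge\min_aQ^V(s,a)$. Suppose that $Q^V(s,a^*)<V(s)$ for some $s$ and $a^*$. Put $X_k(a)=e^{-\theta_k(s,a)}$ and $\Sigma_k=\sum_ae^{\theta_k(s,a)}$. By (21),

$$\mathbf E[X_{k+1}(a)\mid\mathscr F_k]\le(1+C\beta_k^2)X_k(a)+\beta_kI\{S_k=s\}\hat A_k(s,a)/\Sigma_k .$$

The sequence $\hat A_k(s,a^*)$ has a negative limit. The Robbins–Siegmund theorem, applied with $a=a^*$, gives $\sum_k\beta_kI\{S_k=s\}/\Sigma_k<\infty$. Applied to the other actions, it then shows that every $\theta_k(s,a)$ is bounded below.

Since $\sum_a\theta_k(s,a)=0$, the sequence $\Sigma_k$ is bounded. This contradicts $\sum_k\beta_kI\{S_k=s\}=\infty$. Hence $V$ is a bounded solution of the Bellman equation, and $V=V^*$. □

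*Proof of (c).* Fix $s_0$, and let $h_k(s)=\sum_n(\alpha P_{\pi_k})^n(s_0,s)$. The policies $\pi_k$ and $\pi_{k+1}$ differ only at $S_k$. The resolvent identity and (21) give

$$\mathbf E[V^{\pi_{k+1}}(s_0)-V^{\pi_k}(s_0)\mid\mathscr F_k]=-\beta_kh_k(S_k)\sum_a\pi_k(a\mid S_k)^2(A_k\hat A_k)(S_k,a)+O(\beta_k^2).$$

We have $0\le h_k\le1/(1-\alpha)$ and

$$-A_k\hat A_k\le(\hat A_k-A_k)^2/4\le\|V_k-V^{\pi_k}\|^2 .$$

By the Robbins–Siegmund theorem, $V^{\pi_k}(s_0)$ converges on the stated event. Lemma 13 completes the proof.

*Proof of (b).* Let $X=\sup_s\limsup_k(V^{\pi_k}(s)-V^*(s))$. Suppose that an action $a$ at $s$ has gap $Q^{V^*}(s,a)-V^*(s)>\alpha X$. By Lemma 7 and Fatou's lemma, its estimated cost eventually exceeds that of the other action by a positive constant.

The martingale part of the log-odds of $a$ converges, and by (21) its drift is eventually non-positive. A finite limit would make the total drift infinite. Hence $\pi_k(a\mid s)\to0$.

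Now take upper limits in the identity

$$(V^{\pi_k}-V^*)(s)=\sum_a\pi_k(a\mid s)\big(Q^{V^*}(s,a)-V^*(s)\big)+\alpha P_{\pi_k}(V^{\pi_k}-V^*)(s).$$

We obtain $X\le2\alpha X$, and so $X=0$.

*Proof of (a).* Let $A^\pi=Q^{V^\pi}-V^\pi$. By (21) and Lemmas 5 and 7, $\{\pi_k\}$ is a stochastic approximation, with step-size $\beta_k$, for the smooth equation

$$\dot\pi(a\mid s)=-d_\pi(s)\pi(a\mid s)\Big(\pi(a\mid s)A^\pi(s,a)-\sum_{a'}\pi(a'\mid s)^2A^\pi(s,a')\Big)$$

on a compact product of simplices. Its errors consist of a vanishing bias and the terms of a convergent series.

Along this equation, $\mu V^\pi$ decreases strictly, except on the set of equilibria where $\pi(a\mid s)A^\pi(s,a)=0$ for all $s$ and $a$. On that set, $V^\pi$ is the value of a deterministic policy, and so takes finitely many values.

When a strict Lyapunov function takes finitely many values on the equilibria, the limit set of such an iteration is a connected set of equilibria [3, Proposition 4.1, Theorem 5.7, and Proposition 6.4]. Hence $V^{\pi_k}$ converges, and Lemma 13 applies. □
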